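# On the Memory Needed to Express Risk-Sensitive Tasks with Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian rewards cannot express the quadratic, exponential, or isoelastic utility of a discounted return. We ask how far from Markovian these tasks are, as measured by the number of states that a probabilistic reward machine needs to express them with error $\varepsilon$. If the policy can see the machine's state, then all three need polynomially many states in $1/\varepsilon$, and their costs agree up to logarithmic factors. If the state is hidden, then the costs fall by at least an exponential, and they separate. Quadratic utility needs exactly three states. Exponential utility needs $(1+o(1))\sqrt{2L/\log(1/\gamma)}$ states, where $L=\log(1/\varepsilon)$ and $\gamma$ is the discount factor. Isoelastic utility needs $\Theta(L/\log L)$ states, and we find the leading constant whenever the rewards and discount are algebraic. The last two rates are also the extremes among non-affine mixed risk-averse utilities.

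## 1 Introduction

A risk-averse agent in reinforcement learning (RL) is often modelled as maximising $\mathbb E[f(G)]$, where $G$ is the discounted return and $f$ is concave. Skalse and Abate (2023) show that this objective cannot be obtained by changing the reward. For $\gamma\ge 1/2$, the only strictly increasing transformations of $G$ that are returns of Markovian rewards are affine. This excludes the three standard utility families, namely the quadratic, exponential, and isoelastic ones.

Their result leaves open how much has to be added to a Markovian reward to remove the limitation, and whether the three families are equally demanding. We answer these questions by giving the reward a finite memory, which it may update at random, and counting the memory states required for error $\varepsilon$.

In Section 3, we consider memory that the policy can see. We determine its cost up to a factor $O(\log^2(1/\varepsilon))$, and find that it is polynomial in $1/\varepsilon$ and essentially independent of $f$.

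In Section 4, we consider memory that is hidden from the policy. This is the relevant notion if a task is an ordering of the policies of the original environment, as it is for Skalse and Abate. Our main results are as follows, with $L=\log(1/\varepsilon)$.

| Utility | Number of hidden states |
|---|---|
| Quadratic | $3$, even with no error |
| Exponential | $(1+o(1))\sqrt{2L/\log(1/\gamma)}$ |
| Isoelastic, including logarithmic | $(\sigma+o(1))\,L/\log L$ |

Here $\sigma>0$ measures how quickly the number of distinct partial returns grows. The constant in the last row is proved for algebraic (for example, rational) parameters, and the order of growth for all parameters.

In Section 5, we give consequences for policy evaluation. In Section 6, we discuss the scope of the results and related work. All theorems are proved in the appendix.

## 2 Preliminaries

Let $X=\mathcal S\times\mathcal A$ be a finite set of state-action pairs, let $R:X\to\mathbb R$ be a non-constant reward function, and let $\gamma\in(0,1)$. A *trajectory* $\xi=x_0x_1\dots\in X^\omega$ has return $G(\xi)=\sum_t\gamma^tR(x_t)$. We define $G(w)$ for a finite word $w$ in the same way. A *utility* is a function $f$ on
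$$I=\Big[\frac{\min R}{1-\gamma},\frac{\max R}{1-\gamma}\Big],$$
and it is *analytic* if it is real-analytic on a neighbourhood of $I$.

For $\alpha>0$, the *quadratic* utility is $y-\alpha y^2$, the *exponential* utility is $1-e^{-\alpha y}$, and the *isoelastic* utility has derivative $y^{-\alpha}$. In the last case we assume $\min R>0$.

**Definition 1.** A **reward machine** $M$ consists of a finite set $U$ of states, a distribution for the initial state $u_0$, a transition rule $P:U\times X\to\Delta(U)$, and a reward $\rho:U\times X\to\mathbb R$. On reading $x_t$, it pays $\rho(u_t,x_t)$ and moves to $u_{t+1}\sim P(u_t,x_t)$. Its return is $G_M=\sum_t\gamma^t\rho(u_t,x_t)$.

This is essentially the probabilistic reward machine of Dohmen et al. (2022). The machines with one state are the Markovian rewards.

Like Skalse and Abate, we want a specification that works without knowledge of the environment. We therefore let the trajectory be produced by a *driver*, which is any rule, possibly random, for choosing $x_t$ from $x_0,\dots,x_{t-1}$ and $u_0,\dots,u_t$. A driver is *blind* if it ignores the machine's states, and hence also its payments. Any environment and policy together form a driver, and when $|\mathcal S|=1$ the drivers are just the history-dependent policies.

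**Definition 2.** $M$ is **$\varepsilon$-accurate** for a driver if $|\mathbb E[G_M]-\mathbb E[f(G)]|\le\varepsilon$. The **visible cost** $N_{\rm vis}(\varepsilon)$ is the least number of states in a machine that is $\varepsilon$-accurate for all drivers. The **hidden cost** $N_{\rm hid}(\varepsilon)$ is the least number in a machine that is $\varepsilon$-accurate for all blind drivers.

Write $\bar G_M(\xi)$ for the expectation of $G_M$ along a fixed $\xi$. Accuracy for all blind drivers means that $|\bar G_M(\xi)-f(G(\xi))|\le\varepsilon$ for all $\xi$.

Let $A_k=\{G(w):|w|=k\}$ be the set of $k$-step returns. Since $|A_{k+l}|\le|A_k||A_l|$, we can define
$$\sigma=\lim_{k\to\infty}\frac{\log|A_k|}{k\log(1/\gamma)}=\inf_{k\ge1}\frac{\log|A_k|}{k\log(1/\gamma)},\qquad \sigma_0=\min\Big\{1,\frac{\log2}{\log(1/\gamma)}\Big\}.$$
Lemma 1 in the appendix shows that $\sigma\ge\sigma_0$.

For example, let $\gamma=p/q$ in lowest terms, and let $R$ take $n$ values in $\{0,\dots,q-1\}$. By the rational root theorem, different reward sequences of length $k$ have different returns, so $\sigma=\log n/\log(1/\gamma)$. If instead $1/\gamma$ is the golden ratio and $R$ takes two values, then many returns coincide, and $\sigma=1$ by the separation lemma of Garsia (1962).

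Throughout, $R$, $\gamma$, and $f$ are fixed, $\varepsilon\to0$, and $L=\log(1/\varepsilon)$. The letters $c$ and $C$ denote positive constants that depend only on the fixed data and may change between occurrences.

**A Remark on Policy Orders.** It would be no cheaper to ask only for the right ordering. Suppose that $M$ strictly prefers the better of any two blind drivers whose expected utilities differ by more than $\varepsilon$. For small $\varepsilon$, the continuous function $\bar G_M$ is then non-constant. Rescale $\rho$ affinely so that $\bar G_M$ agrees with $f\circ G$ at a minimiser and a maximiser of $\bar G_M$. The machine is indifferent between any trajectory and some lottery over these two, so the rescaled machine is $\varepsilon$-accurate for blind drivers.

## 3 Visible Memory

If the policy sees $u_t$, then the environment and the machine form an ordinary Markov decision process on $\mathcal S\times U$. The size of this reduction is governed by the following quantity.

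**Definition 3.** $Q(\varepsilon)$ is the maximum, over $k\ge0$, of the largest size of a subset of $A_k$ whose points are at least $\varepsilon\gamma^{-k}$ apart.

**Theorem 1.** *Suppose that $f''$ is continuous and nowhere zero on $I$. Then*
$$c\,Q(\varepsilon)\le N_{\rm vis}(\varepsilon)\le CL^2\,Q(\varepsilon),$$
*and the upper bound is achieved by a deterministic machine. Moreover,*
$$c\,\varepsilon^{-\sigma_0/2}\le N_{\rm vis}(\varepsilon)\le\varepsilon^{-\sigma/(1+\sigma)-o(1)}.$$

Since $Q$ does not depend on $f$, the three standard families have nearly the same visible cost. For $\gamma\ge1/2$, this cost is at least $c\,\varepsilon^{-1/2}$.

Both exponents can be attained. In the golden-ratio example, both equal $1/2$. If $\gamma=p/q$ and $R$ takes exactly the values $0,\dots,q-1$, then $A_k$ has $q^k$ points that are at least $q^{-k}$ apart, so the exponent is $\sigma/(1+\sigma)$. For $\gamma=0.9$, this is about $0.956$.

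Intuitively, if the first $k$ steps have earned $z$, then the worth of further reward is described by the function $y\mapsto f'(z+\gamma^ky)$. A visible state must identify this function approximately. Being right on average is not enough, because the policy can see which way the machine has erred and exploit it.

## 4 Hidden Memory

A hidden state only has to be right on average. This makes a large difference, most simply for quadratic utility.

**Theorem 2.** *For quadratic utility, $N_{\rm hid}(\varepsilon)=3$ for all sufficiently small $\varepsilon\ge0$.*

The machine starts in an undecided state, and leaves it with probability $1-\gamma$ at each step. It then commits permanently to a "rich" or a "poor" state, with probabilities that depend on the current reward. From then on, it pays for reward at the marginal utility of the best or the worst return, respectively.

We next consider exponential utility, together with sums of exponentials. Call two positive numbers *equivalent* if their ratio is an integer power of $\gamma$.

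**Theorem 3.** *Let $f(y)=b_0+\sum_{i=1}^Jb_ie^{-\alpha_iy}$, where $J\ge1$, the numbers $b_1,\dots,b_J$ are non-zero, and the $\alpha_i$ are distinct and positive. If the $\alpha_i$ fall into $m$ equivalence classes, then*
$$N_{\rm hid}(\varepsilon)=(1+o(1))\sqrt{\frac{2mL}{\log(1/\gamma)}}.$$

Exponential utility is the case $m=1$. To leading order, its cost depends on neither the reward function nor the degree of risk aversion. Adding a second exponential multiplies the cost by $\sqrt2$, unless the two coefficients are equivalent, in which case the leading term is unchanged.

Isoelastic utility is more expensive, and its cost does depend on the reward.

**Theorem 4.** *For isoelastic utility,*
$$(\sigma_0-o(1))\frac{L}{\log L}\le N_{\rm hid}(\varepsilon)\le(\sigma+o(1))\frac{L}{\log L}.$$
*If $\gamma$ and the values of $R$ are algebraic, then $N_{\rm hid}(\varepsilon)=(\sigma+o(1))L/\log L$.*

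The proofs show that the hidden cost is essentially the dimension of a linear space that approximates all the functions $y\mapsto f'(z+\gamma^ky)$. For exponential utility, $z$ only contributes a scalar factor. Each time step therefore adds one direction, and the first $n$ directions approximate the rest to within roughly $\gamma^{n^2/2}$. For isoelastic utility, each $z\in A_k$ gives a different direction. A budget of $n$ directions then runs out when $\gamma^k\approx n^{-1/\sigma}$, and at that scale polynomials of degree $n$ leave an error of roughly $n^{-n/\sigma}$.

These two rates bound the costs of a much larger class. Following Caballé and Pomansky (1996), call $f$ *mixed risk-averse* if $f'(y)=\int_{[0,\infty)}e^{-\beta y}\,d\nu(\beta)$ for a non-negative measure $\nu$. We require the integral to converge on a neighbourhood of $I$. Such utilities are analytic, and they include the exponential and isoelastic ones.

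**Theorem 5.**

*(a) Every analytic utility has $N_{\rm hid}(\varepsilon)\le(\sigma+o(1))L/\log L$.*

*(b) Every non-affine mixed risk-averse utility has $N_{\rm hid}(\varepsilon)\ge(1-o(1))\sqrt{2L/\log(1/\gamma)}$.*

Thus exponential utility is asymptotically the cheapest non-affine member of this class, and isoelastic utility is the most expensive. All our upper bounds use machines whose rewards are bounded independently of $\varepsilon$, while the lower bounds allow rewards of any size.

## 5 Evaluating Risk-Sensitive Tasks

Under a stationary policy, $(s_t,u_t)$ is a Markov chain. Our machines therefore reduce the computation of $\mathbb E[f(G)]$, with error $\varepsilon$, to an ordinary Bellman equation in $|\mathcal S|\cdot N_{\rm hid}(\varepsilon)$ unknowns. One machine serves for every policy and every transition function. In actor-critic terms, the critic may use $u_t$, but the actor may not.

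Allowing signed weights in place of probabilities does not improve the rates. The lower bounds in Theorems 3–5 use only that the approximation $F$ to $f\circ G$ can be written as
$$F(w\zeta)=e_w+q_w\cdot V(\zeta),\qquad e_w\in\mathbb R,\quad q_w,V(\zeta)\in\mathbb R^N,$$
for all words $w$ and trajectories $\zeta$. They therefore also bound the dimension of any weighted automaton for $f\circ G$, and of any linear recursion $V(x\zeta)=B_xV(\zeta)$ with a linear read-out.

## 6 Discussion

The three standard risk-averse utilities are all inexpressible by Markovian rewards, and they need about the same amount of visible memory. Their hidden costs are much smaller, and have three different orders of growth. Most of the visible cost is therefore spent on protecting the specification from a policy that can inspect it.

The results have three main limitations. First, they are asymptotic in $\varepsilon$, and the lower-order terms may be large when $\gamma$ is close to $1$. Secondly, the lower bounds range over all trajectories, and a particular environment may need less memory. Thirdly, optimising against hidden memory is a partially observable problem, so a small machine does not by itself make planning easy. We also leave open the growth rate of $Q$ for general $R$ and $\gamma$, and the constant in Theorem 4 for transcendental parameters.

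### 6.1 Related Work

Skalse and Abate (2023) treat the case of one state and no error. Reward machines are due to Toro Icarte et al. (2022), and Dohmen et al. (2022) study how to learn probabilistic ones. Augmenting the state with the accumulated return and the discount is standard in risk-sensitive control (Bäuerle and Rieder, 2014). The upper bound in Theorem 1 rounds that augmented state, much as Boker and Henzinger (2014) use rounding for discounted-sum automata.

Exact linear representations are well understood. The moments of the return obey Bellman equations (Sobel, 1982), and are essentially the only finite families of expectations that do so under discounting (Rowland et al., 2019; see also Marthe et al., 2023). Similarly, weighted automata compute polynomials (Culik and Karhumäki, 1994). They compute no other smooth functions, and need at least $d+1$ states for degree $d$ (Droste et al., 2006). Theorem 2 is a counterpart of these facts for reward machines.

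The closest work on approximation is that of Wenliang et al. (2024), who study linear recursions for features of the return and bound their error in terms of a one-step regression error. Known ideas also give upper bounds for our utilities. Combining moments with polynomial approximation gives dimension $O(L)$ for analytic utilities, and $O(L/\log L)$ for exponential utility. Tracking the decaying risk coefficient $\alpha\gamma^t$ (Chung and Sobel, 1987; Hau et al., 2023) uses $O(L)$ stages. Theorems 3–5 improve the order of these bounds and give matching lower bounds. We are not aware of earlier lower bounds for this problem.

Our proofs build on the rank method for automata (Carlyle and Paz, 1971), and on the use of invariant polytopes to realise linear systems with non-negative matrices (Benvenuti and Farina, 2004). The additional step needed for sharp constants is Lemma 3, which turns an $n$-dimensional approximating space into a probabilistic machine with only $n+O(\log n)$ states.

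## References

- N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 2014.
- L. Benvenuti and L. Farina. A tutorial on the positive realization problem. *IEEE Transactions on Automatic Control*, 2004.
- U. Boker and T. Henzinger. Exact and approximate determinization of discounted-sum automata. *Logical Methods in Computer Science*, 2014.
- J. Caballé and A. Pomansky. Mixed risk aversion. *Journal of Economic Theory*, 1996.
- J. Carlyle and A. Paz. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 1971.
- K.-J. Chung and M. Sobel. Discounted MDP's: distribution functions and exponential utility maximization. *SIAM Journal on Control and Optimization*, 1987.
- K. Culik II and J. Karhumäki. Finite automata computing real functions. *SIAM Journal on Computing*, 1994.
- T. Dohmen, N. Topper, G. Atia, A. Beckus, A. Trivedi, and A. Velasquez. Inferring probabilistic reward machines from non-Markovian reward signals for reinforcement learning. *ICAPS*, 2022. arXiv:2107.04633.
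- M. Droste, J. Kari, and P. Steinby. Observations on the smoothness properties of real functions computed by weighted finite automata. *Fundamenta Informaticae*, 2006.
- A. Garsia. Arithmetic properties of Bernoulli convolutions. *Transactions of the AMS*, 1962.
- J. L. Hau, M. Petrik, and M. Ghavamzadeh. Entropic risk optimization in discounted MDPs. *AISTATS*, 2023.
- A. Marthe, A. Garivier, and C. Vernade. Beyond average return in Markov decision processes. *NeurIPS*, 2023. arXiv:2310.20266.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. Bellemare, and W. Dabney. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.
- J. Skalse and A. Abate. On the limitations of Markovian rewards to express multi-objective, risk-sensitive, and modal tasks. *UAI*, 2023.
- M. Sobel. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 1982.
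- R. Toro Icarte, T. Klassen, R. Valenzano, and S. McIlraith. Reward machines: exploiting reward function structure in reinforcement learning. *JAIR*, 2022.
- L. K. Wenliang, G. Delétang, M. Aitchison, M. Hutter, A. Ruoss, A. Gretton, and M. Rowland. Distributional Bellman operators over mean embeddings. *ICML*, 2024. arXiv:2312.07358.

## A Proofs

### A.1 Setup

Apply a positive affine transformation to $R$, and the compensating one to the argument of $f$, so that $I=[-1,1]$. This preserves both costs, $\sigma$, algebraicity, and the hypotheses of Theorems 1, 3, and 5. A quadratic utility remains a polynomial of degree two. An isoelastic utility now has derivative proportional to $(b+y)^{-\alpha}$, with $b>1$. Keeping every $j$-th point of a separated set shows that
$$Q(\varepsilon)\le j\,Q(j\varepsilon)\qquad(j=1,2,\dots),\tag{1}$$
so $Q$ changes by at most a constant factor.

Now $|R|\le1-\gamma$, and there are letters $x_\pm\in X$ with $R(x_\pm)=\pm(1-\gamma)$. For a word $w$, put
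$$\varphi_w(y)=G(w)+\gamma^{|w|}y,\qquad g=f',\qquad g_w=g\circ\varphi_w.$$
Each $\varphi_w$ maps $I$ into $I$. We call the functions $g_w$ *residuals*. They satisfy $g_{wx}=T_xg_w$, where $T_xh=h\circ\varphi_x$.

Given a machine, let $p_w\in\mathbb R^U$ be the distribution of its state after reading $w$. Let $V(\zeta)\in\mathbb R^U$ list its expected returns along $\zeta$ from each state. Then, for some number $e_w$ that does not depend on $\zeta$,
$$\bar G_M(w\zeta)=e_w+\gamma^{|w|}\,p_w\cdot V(\zeta).\tag{2}$$

**Lemma 1.** *(i) $A_k$ has a subset of size at least $\frac12\gamma^{-\sigma_0k}$ whose points are at least $\gamma^k$ apart. (ii) If $\gamma$ and the values of $R$ are algebraic, then distinct points of $A_k$ are at least $e^{-Ck}$ apart.*

*Proof.* (i) Consider the intervals $\varphi_w(I)$ for $w\in\{x_+,x_-\}^k$. They have radius $\gamma^k$ and centres in $A_k$. If $\gamma<1/2$, they are disjoint, and we take their $2^k=\gamma^{-\sigma_0k}$ centres. If $\gamma\ge1/2$, they cover $I$. A maximal $\gamma^k$-separated subset of $A_k$ then comes within $2\gamma^k$ of every point of $I$, so it has at least $\frac12\gamma^{-k}$ points.

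(ii) This is Garsia's argument. Choose a positive integer $q$ such that $q\gamma$ and all $qR(x)$ are algebraic integers. If $\delta\ne0$ is a difference of points of $A_k$, then $q^k\delta$ is a non-zero algebraic integer in a fixed number field. Its conjugates have modulus at most $e^{Ck}$, and their product is a non-zero integer. The bound follows. ∎

All our machines are built by labelling states with functions.

**Lemma 2.** *Give each state $u$ a continuous label $h_u:I\to\mathbb R$, and set*
$$\rho(u,x)=(1-\gamma)f(0)+\int_0^{R(x)}h_u.$$
*If $\sup_I|\sum_up_w(u)h_u-g_w|\le\delta_{|w|}$ for all $w$, then $|\bar G_M-f\circ G|\le(1-\gamma)\sum_t\gamma^t\delta_t$.*

*Proof.* We have $f(G(wx))-f(G(w))=\gamma^{|w|}\int_0^{R(x)}g_w$. Summing over the prefixes of $\xi$ gives
$$f(G(\xi))=f(0)+\sum_t\gamma^t\int_0^{R(x_t)}g_{x_0\dots x_{t-1}}.$$
The same expression gives $\bar G_M(\xi)$ when each residual is replaced by the mean label. Now use $|R|\le1-\gamma$. ∎

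### A.2 Proof of Theorem 1

*Lower bound.* Let $M$ be $\varepsilon$-accurate for all drivers, and fix a word $w$ of length $k$. Put
$$d_u=V_u(x_+^\omega)-V_u(x_-^\omega)-\int_Ig_w.$$
Consider the driver that plays $w$, and then plays $x_+^\omega$ if $d_{u_k}\ge0$ and $x_-^\omega$ otherwise. Consider also the driver that makes the opposite choice. Their signed errors differ by $\gamma^k\sum_up_w(u)|d_u|$, which must be at most $2\varepsilon$. Hence some state $u$ has $|d_u|\le2\varepsilon\gamma^{-k}$. Assign the return $G(w)$ to such a state.

The derivative of $z\mapsto\int_Ig(z+\gamma^ky)\,dy$ has constant sign, and modulus at least $2\min|f''|$. For fixed $k$, the returns assigned to one state therefore lie in an interval of length $C\varepsilon\gamma^{-k}$. Such an interval contains a bounded number of points of any $\varepsilon\gamma^{-k}$-separated set. Thus $|U|\ge cQ(\varepsilon)$.

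*Upper bound.* Fix a horizon $H$ and $\eta>0$. For $t\le H$, let $Z_t$ be a maximal $\eta\gamma^{-t}$-separated subset of $A_t$. The machine has a state $(t,z)$ for each $z\in Z_t$, labelled $y\mapsto g(z+\gamma^ty)$, and an absorbing state labelled $0$. It starts at $(0,0)$. On reading $x$ in state $(t,z)$, it rounds $z+\gamma^tR(x)\in A_{t+1}$ to a nearest point of $Z_{t+1}$. If $t=H$, it enters the absorbing state instead.

The accumulated rounding error at time $t$ is at most $\eta\gamma^{-t}/(1-\gamma)$. Lemma 2 therefore bounds the error by $C(H+1)\eta+C\gamma^H$. This is at most $\varepsilon$ for suitable $H=O(L)$ and $\eta\ge c\varepsilon/L$. Since the machine is deterministic, the bound holds for all drivers. By (1), the machine has at most $(H+1)Q(\eta)+1\le CL^2Q(\varepsilon)$ states.

*Bounds on $Q$.* Apply Lemma 1(i) with the largest $k$ such that $\gamma^{2k}\ge\varepsilon$. This gives $Q(\varepsilon)\ge c\varepsilon^{-\sigma_0/2}$.

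Next, fix $\sigma'>\sigma$. An $\varepsilon\gamma^{-k}$-separated subset of $A_k$ has at most three points if $\gamma^k<\varepsilon$. Otherwise its size is both $O(\gamma^{-\sigma'k})$ and at most $3\gamma^k/\varepsilon$. The geometric mean of these bounds, with weights $1/(1+\sigma')$ and $\sigma'/(1+\sigma')$, is $O(\varepsilon^{-\sigma'/(1+\sigma')})$. ∎

### A.3 Hidden Memory and Linear Dimension

From now on, $f$ is analytic. Let $\mathcal B$ be the Banach algebra of real power series $h=\sum_jh_jy^j$ for which
$$\|h\|=\sum_j|h_j|2^j<\infty.$$
This norm bounds $\sup_I|h|$, each $|h_j|$, and each $|h^{(j)}(1)|/j!$. We write $h^{<D}$ and $h^{\ge D}$ for the parts of $h$ of degree below $D$ and at least $D$. Their norms add up to $\|h\|$.

Choose $C_0$ such that $|g^{(j)}|/j!\le C_0^{j+1}$ on $I$ for all $j$. Choose $k_0$ such that $2C_0\gamma^k\le\gamma^{k/2}\le1/2$ for all $k\ge k_0$. Summing a geometric series gives
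$$\|g_w^{\ge D}\|\le2C_0(2C_0\gamma^k)^D\qquad(|w|\ge k\ge k_0,\ D\ge0).\tag{3}$$
Also, $\|T_xy^j\|=(|R(x)|+2\gamma)^j\le(1+\gamma)^j$. With $\kappa=(1+\gamma)/2$, this gives
$$\|T_x(h^{\ge D})\|\le\kappa^D\|h^{\ge D}\|\qquad(D\ge0).\tag{4}$$

The next lemma supplies the upper bounds in Theorems 3–5.

**Lemma 3.** *Let $n\ge2$. Suppose that every $g_w$ with $|w|\ge k_0$ is within distance $\delta$ of a subspace $W\subseteq\mathcal B$ of dimension at most $n$. Then $N_{\rm hid}(Cn\delta)\le n+C\log n$, and this is achieved with $|\rho|\le C$.*

*Proof.* Let $D=O(\log n)$ be the least integer with $6n^2\kappa^D\le1$. Let $\mathcal P$ be the space of polynomials of degree below $D$. Let $Y$ be an $n$-dimensional subspace of $\mathcal B$, consisting of series with no terms of degree below $D$, that contains $\{h^{\ge D}:h\in W\}$.

*A projection.* By Auerbach's lemma, $Y$ has a basis of unit vectors $v_1,\dots,v_n$ whose coordinate functionals $v_i^*$ have norm $1$. Extend these functionals to $\mathcal B$ by the Hahn–Banach theorem, and define
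$$\Lambda h=h^{<D}+\sum_iv_i^*(h^{\ge D})\,v_i.$$
This is a projection onto $\mathcal P\oplus Y$. It fixes $W$, and $\|\Lambda\|\le n$.

The operator $\Lambda T_x$ maps $\mathcal P$ to itself with norm at most $1$. By (4), its norm on series with no terms below degree $D$ is at most $n\kappa^D\le1/(6n)$. Since the norms of the two parts of a series add, $\|\Lambda T_x\|\le1$.

*An invariant polytope.* Put $r=4C_0$. Let $K_1$ be the ball of radius $r$ in $\mathcal P$, which has $2D$ vertices. Let $K_2$ be the simplex
$$K_2=\frac r{3n}\Big\{\sum_ia_iv_i\ :\ a_i\ge-1\text{ for all }i,\ \sum_ia_i\le n\Big\}.$$
It contains the ball of radius $r/(3n)$ in $Y$. It lies in the ball of radius $r$, because $\sum|a_i|\le\sum(a_i+1)+n\le3n$.

The convex hull $K$ of $K_1\cup K_2$ has at most $n+1+2D$ vertices. By taking midpoints, it contains every $h\in\mathcal P\oplus Y$ with
$$\|h^{<D}\|\le r/2,\qquad\|h^{\ge D}\|\le r/(6n).\tag{5}$$
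Now $\Lambda T_xK_1\subseteq K_1$, and every point of $\Lambda T_xK_2$ has norm at most $r/(6n)$. Thus $\Lambda T_xK\subseteq K$.

If $|w|=k_0$, then (3) bounds the two parts of $\Lambda g_w$ by $r/2$ and $n(r/2)2^{-D}$. Since $\kappa>1/2$, condition (5) holds, and $\Lambda g_w\in K$.

*The machine.* Its states are the words $w$ of length below $k_0$, labelled $g_w$, and the vertices of $K$, each labelled by itself. It first records its input. On completing a word $w$ of length $k_0$, it moves to a random vertex with mean $\Lambda g_w$. From a vertex $v$, on reading $x$, it moves to a random vertex with mean $\Lambda T_xv$.

For $|w|\ge k_0$, the mean label $z_w$ satisfies $z_{wx}=\Lambda T_xz_w$. Hence
$$z_{wx}-g_{wx}=\Lambda T_x(z_w-g_w)+(\Lambda g_{wx}-g_{wx}).$$
Since $\Lambda$ fixes $W$, we have $\|\Lambda g_w-g_w\|\le(n+1)\delta$ for all $|w|\ge k_0$. Induction gives $\|z_w-g_w\|\le(|w|+1)(n+1)\delta$. Lemma 2 then bounds the error by $(n+1)\delta/(1-\gamma)$. All labels are bounded on $I$ by $r$, so the rewards are bounded. ∎

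Conversely, a small machine forces the residuals to be nearly dependent.

**Lemma 4.** *Let $M$ be $\varepsilon$-accurate for blind drivers. Let $(a_w)$ be real numbers, supported on words with lengths in $[k,k']$, such that $\sum|a_w|\le1$ and $\sum a_wp_w=0$. Put $h=\sum a_wg_w$ and $\eta=2\varepsilon\gamma^{-k'}$.*

*(i) We have $|\int_y^1h|\le\eta$ for every $y\in G(X^\omega)$.*

*(ii) If $k\ge k_0$ and $0<\eta<1$, then $\|h\|\le C\eta^{1-C/k}$. In particular, if $k\to\infty$ and $k'=o(L)$, then $\|h\|\le\varepsilon^{1-o(1)}$.*

*Proof.* (i) Apply (2) to $wx_+^\omega$ and $w\zeta$, and subtract. This gives
$$\Big|p_w\cdot\big(V(x_+^\omega)-V(\zeta)\big)-\int_{G(\zeta)}^1g_w\Big|\le2\varepsilon\gamma^{-|w|}.$$
Multiply by $a_w$ and sum.

(ii) We use the Bernstein–Walsh inequality (Ransford, 1995, Chapter 5) in the following form. If a compact set $\Gamma\subseteq[-1,1]$ has positive logarithmic capacity, then there is a constant $C_\Gamma\ge1$ such that every polynomial $F$ of degree at most $D$ satisfies
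$$\max_{|z|=3}|F(z)|\le C_\Gamma^D\max_\Gamma|F|.$$
We take $\Gamma=G(\{x_+,x_-\}^\omega)$. This is either $I$ or a Cantor set with constant ratio $\gamma$, and both have positive capacity (ibid.).

Let $D=\lceil2\log(1/\eta)/(k\log(1/\gamma))\rceil$. By (3), $\|h^{\ge D}\|\le2C_0\gamma^{kD/2}\le2C_0\eta$. By (i), the polynomial $F(y)=\int_y^1h^{<D}$ is therefore bounded on $\Gamma$ by $(1+4C_0)\eta$. Cauchy's estimates give
$$\|h^{<D}\|=\|F'\|\le3\max_{|z|=3}|F|\le3C_\Gamma^D(1+4C_0)\eta.$$
Finally, $C_\Gamma^D\le C\eta^{-C/k}$. ∎

We will combine Lemma 4 with the following observation. For $t_1,\dots,t_n\in[0,1]$, real $a_1,\dots,a_n$, and any index $i$,
$$|a_i|\prod_{l\ne i}|t_i-t_l|\le2^n\max_{0\le j<n}\Big|\sum_la_lt_l^j\Big|.\tag{6}$$
To see this, apply the functional $F\mapsto\sum_la_lF(t_l)$ to $F(t)=\prod_{l\ne i}(t-t_l)$. The moduli of the coefficients of $F$ sum to at most $2^n$.

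### A.4 Proof of Theorem 2

Since $g$ is affine,
$$T_xg=\gamma g+\frac{1-\gamma+R(x)}2\,g(1)+\frac{1-\gamma-R(x)}2\,g(-1),$$
and the three weights form a probability distribution. Take an initial state labelled $g$, with these transition probabilities, and two absorbing states labelled by the constants $g(1)$ and $g(-1)$. The mean label after $w$ is exactly $g_w$. By Lemma 2, the error is $0$.

Now consider an $\varepsilon$-accurate machine with at most two states. Its state distributions after the empty word, $x_+$, and $x_-$ are linearly dependent. Let $a_0,a_+,a_-$ be the coefficients of a dependence, with moduli summing to $1$. Then $a_0+a_++a_-=0$, and the corresponding combination of residuals is
$$h(y)=f''\cdot(1-\gamma)(a_0y+a_+-a_-),$$
which is not identically zero. So $\int_y^1h$ is a non-zero polynomial, and cannot vanish on the infinite set $G(X^\omega)$. The possible coefficient vectors form a compact set, so its maximum modulus there is at least some $c>0$ independent of the machine. Lemma 4(i) gives $\varepsilon\ge c\gamma/2$. ∎

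### A.5 Proofs of Theorems 3 and 5(b)

Write $g(y)=\sum_ic_ie^{-\alpha_iy}$ with all $c_i\ne0$, and put $E_t(y)=e^{-t(y-1)}$. Then
$$g_w=\sum_ic_ie^{-\alpha_i\varphi_w(1)}E_{\alpha_i\gamma^{|w|}}.\tag{7}$$
Let $\mathcal T=\{\alpha_i\gamma^k:1\le i\le J,\ k\ge0\}$, and list $\mathcal T\cap(0,1]$ as $t_0>t_1>\cdots$. For all large $l$ we have $t_{l+m}=\gamma t_l$. It follows that
$$c\gamma^{l/m}\le t_l\le C\gamma^{l/m},\qquad|t_i-t_l|\ge c\,t_l\quad(i\ne l).\tag{8}$$

*Upper bound.* Let $W$ be spanned by the $E_t$ with $t\in\mathcal T$ and $t\ge t_{n-1}$. Its dimension is $n+O(1)$.

For $0<t<t_{n-1}$, approximate $E_t$ by Lagrange interpolation in $t$ at the nodes $t_0,\dots,t_{n-1}$. The interpolant lies in $W$. The remainder is $\prod_{l<n}(t-t_l)$ times a divided difference of order $n$. Since $\|y-1\|=3$, the Hermite–Genocchi formula bounds the norm of this divided difference by
$$\sup_{0\le t\le1}\frac{\|\partial_t^nE_t\|}{n!}\le\frac{3^ne^3}{n!}\le C.$$
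By (7) and (8), every residual is therefore within $\delta=C^n\gamma^{n^2/(2m)}$ of $W$.

Fix $\theta>1$ and take $n=\lceil\theta\sqrt{2mL/\log(1/\gamma)}\,\rceil$. Then $\delta=\varepsilon^{\theta^2-o(1)}$, so Lemma 3 gives $N_{\rm hid}(\varepsilon)\le(1+o(1))n$. Let $\theta\downarrow1$.

*Lower bound.* Fix words $w_1,\dots,w_J$ of equal length with distinct returns. A non-trivial real exponential sum with $J$ terms has at most $J-1$ real zeros, so the matrix $(c_ie^{-\alpha_i\varphi_{w_j}(1)})_{i,j}$ is invertible. Appending $x_+$ to a word $w$ does not change $\varphi_w(1)$. By (7), for all large $k$, each $E_{\alpha_i\gamma^k}$ is thus a combination of $J$ residuals of length $k$, with coefficients bounded independently of $k$.

Fix $\theta>0$, and suppose that $N_{\rm hid}(\varepsilon)<n=\lfloor\theta\sqrt L\rfloor$ along a sequence $\varepsilon\to0$. Put $d=\lceil\sqrt n\,\rceil$. For $d\le l<d+n$, write $E_{t_l}$ as such a combination, using words of length $l/m+O(1)$. The same combinations of the $p_w$ are $n$ vectors in a space of dimension below $n$. They therefore have a dependence $(a_l)$ with $\sum|a_l|=1$.

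After dividing by a constant, Lemma 4(ii) gives $\|\sum a_lE_{t_l}\|\le\varepsilon^{1-o(1)}$. Differentiating at $y=1$, and using $n!=\varepsilon^{-o(1)}$, we obtain
$$\Big|\sum_la_lt_l^j\Big|\le\varepsilon^{1-o(1)}\qquad(0\le j<n).\tag{9}$$
Apply (6) at an index with $|a_i|\ge1/n$. By (8),
$$c^n\gamma^{(n^2/2+dn)/m}\le\prod_{l\ne i}|t_i-t_l|\le\varepsilon^{1-o(1)}.$$
Taking logarithms gives $\theta^2\ge2m/\log(1/\gamma)$. This proves Theorem 3.

*Theorem 5(b).* Choose $n$ and $d$ in the same way, but use the words $x_+^l$ and the nodes $t_l=\gamma^l$, for $d\le l<d+n$. The residuals are $g(1+t_l(y-1))$. A dependence among the state distributions gives a combination $h$ with $\|h\|\le\varepsilon^{1-o(1)}$ and
$$h^{(j)}(1)=g^{(j)}(1)\sum_la_lt_l^j.$$
Since $f$ is not affine, $\nu$ gives positive mass to some compact subinterval of $(0,\infty)$. Hence $|g^{(j)}(1)|=\int\beta^je^{-\beta}d\nu\ge c^{j+1}$. So (9) holds again, and the rest of the argument applies with $m=1$. ∎

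### A.6 Proofs of Theorems 4 and 5(a)

*Upper bound.* Let $f$ be analytic, fix $\theta\in(0,1)$, and put
$$k=\Big\lfloor\frac{(1-\theta)\log L}{\sigma\log(1/\gamma)}\Big\rfloor,\qquad D=\Big\lceil\frac{(1+\theta)L}{k\log(1/\gamma)}\Big\rceil.$$
Let $W$ be spanned by the polynomials of degree below $D$, together with the $g_w$ for $k_0\le|w|<k$. A residual depends only on $|w|$ and $G(w)$, so
$$\dim W\le D+\sum_{j<k}|A_j|\le D+L^{1-\theta+o(1)}=\Big(\frac{1+\theta}{1-\theta}\,\sigma+o(1)\Big)\frac L{\log L}.$$
By (3), every residual of length at least $k$ is within $2C_0(2C_0\gamma^k)^D=\varepsilon^{1+\theta-o(1)}$ of $W$. Apply Lemma 3 and let $\theta\downarrow0$. This proves Theorem 5(a), and hence the upper bound in Theorem 4.

*Lower bound.* Let $f$ be isoelastic. Put $\sigma'=\sigma$ if $\gamma$ and the values of $R$ are algebraic, and $\sigma'=\sigma_0$ otherwise. By Lemma 1 and the definition of $\sigma$, there are sets $B_k\subseteq A_k$ with $|B_k|\ge\frac12\gamma^{-\sigma'k}$, whose points are at least $e^{-C_1k}$ apart for a constant $C_1$.

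Fix $\theta>0$, and suppose that $N_{\rm hid}(\varepsilon)<n=\lfloor\theta L/\log L\rfloor$ along a sequence $\varepsilon\to0$. We must show that $\theta\ge\sigma'$. Let $k$ be least with $\frac12\gamma^{-\sigma'k}\ge n$. Then $k\to\infty$, $k=O(\log L)$, and
$$nk\log(1/\gamma)=(\theta/\sigma'+o(1))L.\tag{10}$$

We first choose $n$ returns, each of which is close to only a small fraction of the others. Fix a positive integer $J$. By Lemma 1(i), for some fixed $\ell$ there are $J$ points of $A_\ell$ that are at least $3\gamma^\ell$ apart. Each such point $z$ gives a cluster $z+\gamma^\ell B_k\subseteq A_{\ell+k}$ with at least $n$ points, and different clusters are at least $\gamma^\ell$ apart. Select distinct points $z_1,\dots,z_n$, with at most $\lceil n/J\rceil$ from each cluster. For every $i$,
$$\prod_{l\ne i}|z_i-z_l|\ge\gamma^{\ell n}e^{-C_1kn/J}.\tag{11}$$

Choose words $w_i$ of length $\ell+k$ with $G(w_i)=z_i$. Their residuals are
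$$g_{w_i}(y)=g(z_i)(1+t_iy)^{-\alpha},\qquad t_i=\frac{\gamma^{\ell+k}}{b+z_i},$$
and $t_i\in[0,1]$ for small $\varepsilon$. The vectors $p_{w_i}$ have a dependence $(a_i)$ with $\sum|a_i|=1$. By Lemma 4(ii), the function $h=\sum a_ig_{w_i}$ has norm at most $\varepsilon^{1-o(1)}$. Its coefficient of degree $j$ is
$$\binom{-\alpha}{j}\sum_ia_ig(z_i)t_i^j.$$
Here $|\binom{-\alpha}j|\ge\alpha/j$ for $j\ge1$. Also, $g\ge c$ on $I$, and $2^n=\varepsilon^{-o(1)}$. Applying (6) to the coefficients $a_ig(z_i)$, at an index with $|a_i|\ge1/n$, therefore gives
$$\prod_{l\ne i}|t_i-t_l|\le\varepsilon^{1-o(1)}.$$

On the other hand, $|t_i-t_l|\ge\gamma^{\ell+k}|z_i-z_l|/(b+1)^2$. Together with (11), this yields
$$(1-o(1))L\le nk\log(1/\gamma)+\frac{C_1nk}J+O_J(n).$$
Since $n=o(L)$, dividing by $L$ and using (10) gives
$$1\le\frac\theta{\sigma'}\Big(1+\frac{C_1}{J\log(1/\gamma)}\Big).$$
The constant $C_1$ does not depend on $J$, so letting $J\to\infty$ gives $\theta\ge\sigma'$. ∎
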